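# Mining Frequent Itemsets with Guaranteed Precision and Recall: Optimal Sample Sizes for Typical Thresholds

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

The standard sampling algorithms for Frequent Itemsets (FIs) bound the largest frequency error over all itemsets. They return every FI, but promise nothing about the fraction of the output that is really frequent. We determine, up to constant factors, how many random transactions are needed for precision and recall $1-\gamma$ at a *typical* threshold $\theta$: on every dataset, and for all but a fixed fraction of the thresholds in a range $[w,2w]$.

Suppose that transactions have at most $d$ items. The answer is $\Theta(d^2/(\theta\gamma^2))$. If itemsets up to $\varepsilon$ below the threshold are tolerated and $\gamma$ is fixed, it is $\Theta(\min\{d/\varepsilon,\,d^2/\theta\})$, with no term quadratic in $1/\varepsilon$. In both cases, demanding perfect recall multiplies the sample size by $\Theta(\min\{d,\theta/\varepsilon\})$. These results assume constant confidence, large $d$, $e^{-d}\le w\le 1/3$, small $\varepsilon/w$, and a value of $\gamma$ that is small but not exponentially small in $d$. The lower bounds hold for all sampling algorithms, and exceptional thresholds provably exist. We also give a progressive algorithm whose stopping condition certifies precision and recall at every threshold.

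### Categories and Subject Descriptors

H.2.8 [**Database Management**]: Database Applications—*Data mining*

### Keywords

Frequent Itemsets; Precision and Recall; Progressive Sampling; Sample Complexity

## 1. INTRODUCTION

An analyst who mines a random sample in place of a large dataset wants to obtain nearly the same collection of Frequent Itemsets (FIs). The natural measures of success are *recall*, the fraction of the FIs that are reported, and *precision*, the fraction of the reported itemsets that are frequent.

Most of the theory of sampling addresses a different requirement, namely that *every* frequency be estimated to within $\varepsilon/2$. Riondato and Upfal [13] showed how to check this requirement on the sample itself, using Rademacher averages. Their output contains all the FIs and no itemset more than $\varepsilon$ below the threshold $\theta$. They point out that this does not control precision, which ranged from 15% to 92% in their experiments. They also observe frequency errors far smaller than the guaranteed ones. Earlier progressive algorithms compared mined collections directly [8], but had no guarantees.

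We therefore ask how large a sample must be for the mined collection to be nearly right, and whether a bound on the largest error is an efficient way to get there.

**Contributions.** We answer both questions for typical thresholds. Fix a range $[w,2w]$ and allow a fixed fraction of it, for example 1%, to be exceptional. The exceptional thresholds may depend on the dataset. We assume nothing about the data beyond a bound $d$ on transaction length.

Theorem 3 gives the optimal sample size as a function of $d$, $w$, the tolerance $\varepsilon\ge0$ and the error fraction $\gamma$. It holds at constant confidence when $d\ge1/c$, $e^{-d}\le w\le1/3$, $\varepsilon\le cw$ and $2^{-cd}\le\gamma\le c$, for an absolute constant $c$. Table 1 shows the main cases.

| Precision $1-\gamma$ | Recall $1$ | Recall $1-\gamma$ |
|---|---|---|
| with tolerance $\varepsilon\ge w/d$ | $\Theta(wd/\varepsilon^2)$ | $\Theta\big(d/\varepsilon+w\ln(1/\gamma)/\varepsilon^2\big)$ |
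| with no tolerance | $\Theta\big(d^3/(w\gamma^2)\big)$ | $\Theta\big(d^2/(w\gamma^2)\big)$ |

Table 1: Optimal sample sizes for typical thresholds. The upper bound in the top left entry was known [1].

For fixed $\gamma$, the top right entry is $\Theta(d/\varepsilon)$. The left column constrains every algorithm that returns a superset of the FIs, however sharply it evaluates Rademacher averages. In the worst case over datasets, and for fixed $\gamma$, such an algorithm needs a sample larger by a factor of order $\min\{d,w/\varepsilon\}$.

All the upper bounds are attained by mining a single sample. The restriction to typical thresholds cannot be removed: at a badly placed threshold, $\Omega(\sqrt d/\varepsilon^2)$ transactions are needed (Thm. 4).

A user cannot tell whether a threshold is typical, so we also give a progressive algorithm (Thm. 2). Its stopping condition counts the disagreements between two samples and takes no union bound over itemsets. It is sound for every dataset and every threshold. At typical thresholds it matches the right column of Table 1 up to an iterated logarithm.

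**Outline.** Section 2 covers earlier work and Sect. 3 fixes the definitions. The algorithms are in Sect. 4. Section 5 proves the lower bounds and the main theorem, and Sect. 6 lists what remains open.

## 2. RELATED WORK

Sampling for FIs was analyzed by Toivonen [18], and Zaki et al. [19] found Chernoff-type sample sizes to be conservative in practice. Chakaravarthy et al. [1] proved a bound linear in the maximum transaction length, and Riondato and Upfal [12] one linear in the d-index. Data-dependent bounds came with Rademacher averages [13] and were sharpened by Pellegrina et al. [9] through Monte-Carlo evaluation. Liberty et al. [7] showed that a quadratic dependence on $1/\varepsilon$ is necessary for sketches that estimate all frequencies.

These methods guarantee that a certain kind of mistake never occurs. The same is true of methods that exclude all false positives [9, 14], whose recall is then unconstrained. To our knowledge, no earlier work determines the sample size needed to control precision and recall together. Chen et al. [2] and Parthasarathy [8] aim at accuracy of the collection as a whole, by heuristic means. Our stopping condition is a provable form of Parthasarathy's self-similarity test.

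Several ingredients come from other areas. Weighting each level of true performance by the number of hypotheses at that level is the idea of the shell bounds of Haussler et al. [4] and Langford and McAllester [6]. Our regularity condition resembles the margin conditions of level-set estimation [10], but we prove that it holds at most thresholds and do not need to assume it. Random thresholds are used to avoid borderline cases in replicable learning [5]. Bounding the number of true null hypotheses through the number of non-rejections is familiar from Storey's estimator [17]. Rabinovich et al. [11] give optimal trade-offs between false discoveries and missed discoveries for independent test statistics, whereas itemset frequencies are strongly dependent.

## 3. DEFINITIONS AND PRELIMINARIES

Transactions and itemsets are subsets of a finite set $\mathcal I$ of items. The size of a dataset $\mathcal D$ plays no role here, so we identify $\mathcal D$ with the distribution of a random transaction. Algorithms access it only through independent draws.

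We write $f(A)$ for the probability that a transaction contains $A$, and $f_{\mathcal S}(A)$ for the corresponding fraction of a sample $\mathcal S$. For $t>0$, let

$$\mathsf{FI}(t)=\{A: f(A)\ge t\},\qquad \mathsf{FI}(\mathcal S,t)=\{A:f_{\mathcal S}(A)\ge t\},\qquad N(t)=|\mathsf{FI}(t)|.$$

The empty itemset is counted, so $N(t)\ge1$ for $t\le1$. The symbols $\lesssim$ and $\asymp$ hide absolute constants.

**Goal.** We look for collections of the following kind.

DEFINITION 1. *For $\varepsilon\ge0$ and $\gamma\in(0,1)$, a collection $\mathcal C$ of itemsets is $(\varepsilon,\gamma)$-**accurate** at $\theta$ if*

1. $|\mathsf{FI}(\theta)\setminus\mathcal C|\le\gamma N(\theta)$*; and*
2. $|\mathcal C\setminus \mathsf{FI}(\theta-\varepsilon)|\le\gamma|\mathcal C|$.

*It is **complete** if it contains $\mathsf{FI}(\theta)$.*

For $\varepsilon=0$, accuracy means exactly that precision and recall are at least $1-\gamma$. The approximations of [13] are complete, and they are $(\varepsilon,\gamma)$-accurate for every $\gamma$.

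Until the end of Sect. 4 we assume that $0<w\le1/2$, $\theta\in[w,2w]$, $0\le\varepsilon\le w/8$ and $\delta\in(0,1)$. We let $d$ be any *length bound*, meaning that at most a fraction $w/16$ of the transactions have more than $d$ items. We put

$$L=d+\ln(1/w)+4 .$$

If $\hat p$ is the mean of $n$ independent Bernoulli variables of mean $p$, the Chernoff bounds give

$$\Pr(\hat p\ge p+x)\le e^{-nx^2/(2(p+x))},\qquad \Pr(\hat p\le p-x)\le e^{-nx^2/(2p)}. \tag{1}$$

We also use the fact that $\Pr(\hat p\ge a)$ increases with $p$. The first lemma disposes of rare itemsets.

LEMMA 1. *We have $N(w/8)\le e^{L-1}$. If $|\mathcal S|=n\ge 24(L+\ln(1/\delta))/\theta$, then with probability at least $1-\delta/e$ every itemset with $f(A)<\theta/8$ has $f_{\mathcal S}(A)<\theta/2$.*

PROOF. Let $f'$ and $f'_{\mathcal S}$ count only occurrences in transactions with at most $d$ items. Then $\sum_A f'(A)\le2^d$. Each $A\in\mathsf{FI}(w/8)$ has $f'(A)\ge w/16$, so $N(w/8)\le 2^{d+4}/w\le e^{L-1}$.

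Put $a=\theta/4$. For $y\ge2$ we have $\ln y-1+1/y\ge\frac14\ln y$. For $0<p\le a/2$, the multiplicative Chernoff bound therefore gives

$$\Pr(\hat p\ge a)\le e^{-n(a\ln(a/p)-a+p)}\le (p/a)^{na/4}\le (p/a)\,2^{1-na/4}.$$

Apply this to $f'_{\mathcal S}(A)$ for each $A$ with $f(A)<\theta/8$, and once to the fraction of long transactions in $\mathcal S$. The probabilities sum to at most $(2^{d+4}/\theta)2^{-n\theta/16}\le e^{L-1-n\theta/24}\le\delta/e$. Outside these events, each such $A$ has $f_{\mathcal S}(A)<2a$. □

## 4. SAMPLING ALGORITHMS WITH GUARANTEED PRECISION AND RECALL

A bound on the largest error pays for the logarithm of the number of itemsets. We pay only for the logarithm of the *ratio* between the number of itemsets near the threshold and the number above it. Such ratios telescope along the frequency axis, so they cannot be large in many places.

### 4.1 Regular thresholds

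DEFINITION 2. *Let $\beta\ge2/\theta$. The threshold $\theta$ is $\beta$-**regular** for $\mathcal D$ if*

$$N(\theta-x)-N(\theta+x)\le(e^{\beta x}-1)N(\theta)\quad\text{for all }0<x\le7\theta/8 .$$

LEMMA 2. *Let $\alpha\in(0,1)$ and $\beta=6L/(\alpha w)$. For every dataset with length bound $d$, the thresholds in $[w,2w]$ that are not $\beta$-regular have Lebesgue measure at most $\alpha w$.*

PROOF. Define $g(t)=\ln N(t)$ on $[w/8,1]$ and $g(t)=-1$ for $t>1$. This is a non-increasing step function, and by Lemma 1 its total drop is at most $L$. Let $\mu$ be the measure that has, at each jump of $g$, an atom of the size of the jump.

The Hardy–Littlewood inequality [15, Thm. 7.4] states that the set of $\theta$ with $\sup_{x>0}\mu([\theta-x,\theta+x])/(2x)>\lambda$ has measure at most $3\mu(\mathbb R)/\lambda$. Take $\lambda=\beta/2$. Outside a set of measure $6L/\beta=\alpha w$, we obtain $g(\theta-x)-g(\theta+x)\le\beta x$ for all $0<x\le7\theta/8$.

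If $\theta+x\le1$, this gives $N(\theta-x)-N(\theta+x)\le(e^{\beta x}-1)N(\theta+x)$, which suffices. If $\theta+x>1$, it gives $\beta x\ge1$ and $N(\theta-x)\le e^{\beta x-1}\le e^{\beta x}-1$, which suffices because $N(\theta)\ge1$. □

At a $\beta$-regular threshold we have, for *every* $x>0$,

$$\big|\{A: f(A)\ge\theta/8,\ |f(A)-\theta|<x\}\big|\le\beta x\,e^{\beta x}N(\theta). \tag{2}$$

For $x\le7\theta/8$ this follows from $e^y-1\le ye^y$. For larger $x$ it follows from $N(\theta/8)\le e^{7\beta\theta/8}N(\theta)$ and $\beta x\ge1$.

### 4.2 Counting the disturbed itemsets

Given $\beta\ge2/\theta$, define a resolution and a band around the threshold:

$$\eta=\max\Big\{\varepsilon,\ \frac{\gamma}{200\beta}\Big\}\le\frac\theta8,\qquad J=[\theta-\eta,\theta+\eta].$$

An itemset $A$ is *disturbed* in $\mathcal S$ if the closed interval between $f(A)$ and $f_{\mathcal S}(A)$ has length at least $\eta/8$ and meets $J$. If $A$ is not disturbed, then for every $s\in J$,

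$$f_{\mathcal S}(A)\ge s\ \Rightarrow\ f(A)>s-\eta/8,\qquad f_{\mathcal S}(A)< s\ \Rightarrow\ f(A)<s+\eta/8. \tag{3}$$

Moreover, (2) shows that

$$\text{if }\eta>\varepsilon,\text{ at most }\gamma N(\theta)/100\text{ itemsets have }|f(A)-\theta|<\eta. \tag{4}$$

LEMMA 3. *Let $\theta$ be $\beta$-regular, and let $\mathcal S$ have size $n\ge n_0(\beta,\delta)$, where*

$$n_0(\beta,\delta)=\frac{1024\,\theta}{\eta^2}\Big(\beta\eta+\ln\frac{800\beta\eta}{\gamma\delta}\Big)+\frac{24}{\theta}\Big(L+\ln\frac1\delta\Big). \tag{5}$$

*With probability at least $1-\delta$, at most $\gamma N(\theta)/50$ itemsets are disturbed.*

PROOF. By Lemma 1, with probability at least $1-\delta/e$ no itemset with $f(A)<\theta/8$ is disturbed. Split the other itemsets into shells, where shell $j\ge1$ is given by $(j-1)\eta\le|f(A)-\theta|<j\eta$.

A disturbed itemset in shell $j$ has error at least $\max\{\eta/8,(j-2)\eta\}\ge j\eta/16$. Also $f(A)+j\eta/16\le2j\theta$. By (1), each itemset in the shell is disturbed with probability at most $2e^{-jm}$, where $m=n\eta^2/(1024\theta)$.

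Let $q=e^{\beta\eta-m}$. From (5) and $\beta\eta\ge\gamma/200$ we get $q\le\gamma\delta/(800\beta\eta)\le1/4$. By (2), the expected number of disturbed itemsets in all shells is at most

$$2\beta\eta N(\theta)\sum_{j\ge1}jq^j\le4\beta\eta q\,N(\theta)\le\frac{\gamma\delta N(\theta)}{200}.$$

By Markov's inequality, their number exceeds $\gamma N(\theta)/50$ with probability at most $\delta/4$. □

### 4.3 Static sampling

THEOREM 1. *Let $\theta$ be $\beta$-regular and let $|\mathcal S|=n$.*

1. *If $n\ge n_0(\beta,\delta)$, then $\mathsf{FI}(\mathcal S,\theta-\varepsilon/2)$ is $(\varepsilon,\gamma)$-accurate with probability at least $1-\delta$.*
2. *If $n\ge8\theta(L+\ln(1/\delta))/\eta^2$, then $\mathsf{FI}(\mathcal S,\theta-\eta/2)$ is complete and $(\varepsilon,\gamma)$-accurate with probability at least $1-\delta$.*

PROOF. Let $\mathcal C$ be the output. For the first part, call $A$ an error if it lies in $\mathsf{FI}(\theta)\setminus\mathcal C$ or in $\mathcal C\setminus\mathsf{FI}(\theta-\varepsilon)$. By (3), an undisturbed error satisfies $|f(A)-(\theta-\varepsilon/2)|<\eta/8$. This is impossible when $\eta=\varepsilon$, and otherwise (4) applies.

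On the event of Lemma 3 there are thus at most $\gamma N(\theta)/25$ errors. In particular $|\mathcal C|\ge\frac{24}{25}N(\theta)$, and both conditions of Def. 1 follow.

For the second part, apply (1) to each of the at most $e^{L-1}$ itemsets with $f(A)\ge\theta$ or $\theta/8\le f(A)<\theta-\eta$. Each falls on the wrong side of $\theta-\eta/2$ with probability at most $e^{-n\eta^2/(8\theta)}\le\delta e^{-L}$. Together with Lemma 1, this gives $\mathsf{FI}(\theta)\subseteq\mathcal C\subseteq\mathsf{FI}(\theta-\eta)$ with probability at least $1-2\delta/e$. If $\eta=\varepsilon$ we are done. Otherwise $|\mathcal C\setminus\mathsf{FI}(\theta)|\le(e^{\gamma/200}-1)N(\theta)\le\gamma|\mathcal C|$. □

With $\beta$ as in Lemma 2, these sample sizes depend on the dataset only through $d$, and no scan of the dataset is needed to find it. The longest of $\lceil16\ln(1/\delta)/w\rceil$ preliminary draws gives a length bound with probability at least $1-\delta$. Indeed, more than a fraction $w/16$ of the transactions are at least as long as the smallest length bound.

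### 4.4 The stopping condition

We now remove the need to trust that $\theta$ is regular. Algorithm 1 mines one sample and audits the result on a second. It uses neither $d$ nor $\beta$.

**Algorithm 1:** Progressive sampling with an audit

**input:** $\theta,\varepsilon,\gamma$; positive numbers $\delta_i$ with $\sum_i\delta_i\le\delta$; a fixed increasing schedule with $n_i\ge16\ln(6/\delta_i)/\theta$.

For $i=1,2,\dots$:

1. Enlarge two independent samples $\mathcal S$ and $\mathcal S'$ to size $n_i$.
2. Set $\mathcal C\leftarrow\mathsf{FI}(\mathcal S,\theta-\varepsilon/2)$ and $r\leftarrow2\sqrt{\theta\ln(6/\delta_i)/n_i}$.
3. Count
$$U=|\mathsf{FI}(\mathcal S',\theta-r)\setminus\mathcal C|,\quad V=|\mathcal C\setminus\mathsf{FI}(\mathcal S',\theta-\varepsilon+r)|,\quad W=|\mathcal C\setminus\mathsf{FI}(\mathcal S',\theta+r)|.$$
4. Return $\mathcal C$ if both tests pass:
   - *precision:* $2V\le\gamma|\mathcal C|$;
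   - *recall:* $2U\le\gamma(|\mathcal C|-2W)$, or $n_i\varepsilon^2\ge8\theta\ln(2/(\gamma\delta_i))$.

THEOREM 2 (STOPPING CONDITION).

1. *For every dataset and threshold, the probability that Algorithm 1 returns a collection that is not $(\varepsilon,\gamma)$-accurate is at most $\delta$.*
2. *If $\theta$ is $\beta$-regular and $n_i\ge n_0(\beta,\delta_i)$, the algorithm stops by iteration $i$ with probability at least $1-2\delta_i$.*
3. *At any threshold, if $\varepsilon>0$ and $n_i\ge256\,\theta\,(L+\ln(1/(\gamma\delta_i)))/\varepsilon^2$, it stops by iteration $i$ with probability at least $1-\delta_i$.*

PROOF. Regard the samples as prefixes of two infinite sequences, so that the quantities of every iteration are defined.

*Part 1.* Fix $i$ and condition on $\mathcal S$. The schedule ensures that $r\le\theta/2$. By (1), an itemset with $f(A)\ge\theta$ has $f_{\mathcal S'}(A)<\theta-r$ with probability at most $\delta_i/6$. For $s\le\theta$, an itemset with $f(A)<s$ has $f_{\mathcal S'}(A)\ge s+r$ with probability at most $e^{-n_ir^2/(4\theta)}=\delta_i/6$.

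By Markov's inequality, more than half of a fixed family of itemsets behave in this way with probability at most $\delta_i/3$. This holds whatever the size of the family and the dependence within it. So each of the inequalities

$$|\mathsf{FI}(\theta)\setminus\mathcal C|\le2U,\qquad|\mathcal C\setminus\mathsf{FI}(\theta-\varepsilon)|\le2V,\qquad|\mathcal C\setminus\mathsf{FI}(\theta)|\le2W$$

fails with probability at most $\delta_i/3$. The second justifies the precision test. The third gives $N(\theta)\ge|\mathcal C|-2W$, and with the first it justifies the first form of the recall test.

The second form of the recall test is deterministic. When it holds, each FI is missed with probability at most $e^{-n_i\varepsilon^2/(8\theta)}\le\gamma\delta_i/2$. Recall then fails with probability at most $\delta_i/2$, and only the second inequality is needed. In either case, iteration $i$ errs with probability at most $\delta_i$.

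*Part 2.* Assume the event of Lemma 3 for both samples. Then at most $\gamma N(\theta)/25$ itemsets are disturbed in either sample, and $|\mathcal C|\ge\frac{24}{25}N(\theta)$ as in Thm. 1. By (5) we have $r\le\eta/8$, so all the thresholds used lie in $J$. For an itemset undisturbed in both samples, (3) gives:

- if it is counted by $U$, then $\theta-\eta/4<f(A)<\theta-\varepsilon/2+\eta/8$;
- if it is counted by $V$, then $\theta-\varepsilon/2-\eta/8<f(A)<\theta-\varepsilon+\eta/4$;
- if it is counted by $W$, then $\theta-\varepsilon/2-\eta/8<f(A)<\theta+\eta/4$.

In each case $|f(A)-\theta|<\eta$, and the first two cases are impossible when $\eta=\varepsilon$. With (4) we get $U,V\le\gamma N(\theta)/20$, so the precision test passes.

If $\beta\eta\le1/10$, then (2) gives $W\le0.16\,N(\theta)$, and the first form of the recall test passes. If $\beta\eta>1/10$, then $\eta=\varepsilon$, and (5) gives the second form.

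*Part 3.* Here $r\le\varepsilon/8$ and the second form of the recall test holds, so it is enough to show that $V=0$. By Lemma 1, except with probability $\delta_i/e$, only itemsets with $f(A)\ge\theta/8$ can be counted. A counted itemset has $f_{\mathcal S}(A)\ge\theta-\varepsilon/2$ and $f_{\mathcal S'}(A)<\theta-7\varepsilon/8$.

Apply (1) to $\mathcal S$ if $f(A)\le\theta-11\varepsilon/16$, and to $\mathcal S'$ otherwise. The probability that $A$ is counted is at most $e^{-9n_i\varepsilon^2/(512\theta)}\le\delta_ie^{-L}$. A union bound over at most $e^{L-1}$ itemsets completes the proof. □

### 4.5 Selecting the sampling schedule

COROLLARY 1. *Take $\delta_i=\delta/(2i^2)$ and $n_i=\lceil2^{i+3}\ln(6/\delta_i)/\theta\rceil$. Let $\theta$ be $\beta$-regular and put $n_0=n_0(\beta,\delta)$. With probability at least $1-\delta$, Algorithm 1 draws $O(n_0\ln\ln(\theta n_0))$ transactions.*

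PROOF. Let $i$ be the first index with $n_i\ge n_0(\beta,\delta_i)$. By Thm. 2 the algorithm stops by then with probability at least $1-\delta$. If $i=1$, then $n_i\lesssim n_0$. Otherwise (5) gives $n_i\lesssim n_{i-1}<n_0\,(1+\ln(2i^2))$. Since $n_i\ge2^i/\theta$, this forces $i\lesssim\ln(\theta n_0)$, and the bound follows. □

The corollary holds for every $\beta$ for which $\theta$ is regular. The algorithm thus benefits automatically when the dataset is easier than Lemma 2 predicts.

### 4.6 Discussion

*Frequency estimates.* At a $\beta$-regular threshold, put $k=\beta\varepsilon+\ln(2/(\gamma\delta))$. By (1), an itemset has error greater than $\sqrt{2kf(A)/n}+2k/n$ with probability at most $2e^{-k}$. Also $N(\theta-\varepsilon)\le e^{\beta\varepsilon}N(\theta)$. By Markov's inequality, with probability at least $1-\delta$, at most $\gamma N(\theta)$ members of $\mathsf{FI}(\theta-\varepsilon)$ have such an error. A union bound would put $L$ in place of $\beta\varepsilon$, which at typical thresholds is of order $L\varepsilon/w$.

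*Closed itemsets and other patterns.* The proofs of Lemmas 2 and 3 and of Thm. 1 are unchanged if all counts are restricted to a fixed family that contains an itemset of frequency 1. The static algorithm need not know this family. Its guarantee therefore also holds, with a different exceptional set, when precision and recall are measured on the closed itemsets of $\mathcal D$. Apart from the presence of the empty pattern, we used only that a transaction of length $d$ contains at most $2^d$ patterns. The upper bounds thus extend to sequential patterns.

*Limitations.* Unlike the stopping condition of [13], ours requires mining the samples. For $\varepsilon=0$, Algorithm 1 may never stop if $\theta$ equals the frequency of some itemset. We have not optimized the constants and we report no experiments.

## 5. LOWER BOUNDS

Our hard datasets $\mathcal D_z$ depend affinely on a vector $z\in[-1,1]^h$, and the algorithm receives $\mathcal D_z$ for a uniformly random $z\in\{\pm1\}^h$. We write $\mathsf{FI}_z$ and $N_z$ for the corresponding collections and counts. Let

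$$H=\sum_{i<h/4}\binom hi\le2^he^{-h/8}.$$

We use the following form of Fano's inequality (cf. [3]).

LEMMA 4. *Let $h\ge48$, and let $\chi^2(\mathcal D_z\|\mathcal D_0)\le\chi$ for all $z\in\{\pm1\}^h$. Suppose that each collection is an acceptable output for at most $H$ sign vectors. Then any algorithm stops within $h/(64\chi)$ draws with an acceptable output with probability at most $1/4$.*

PROOF. Truncate the algorithm after $n=\lfloor h/(64\chi)\rfloor$ draws, and let $p$ be its success probability. The Kullback–Leibler divergence is at most the $\chi^2$ divergence, so the mutual information between $z$ and the output is at most $n\chi$. If $z$ and the output were independent, success would have probability at most $e^{-h/8}$. Data processing applied to the success event gives $ph/8-\ln2\le n\chi\le h/64$. Hence $p\le1/4$. □

We also need one observation. Suppose that $\gamma\le1/4$ and that $\mathcal C$ is $(\varepsilon,\gamma)$-accurate for both $z$ and $z'$. Then at least $(1-2\gamma)|\mathcal C|\ge(1-2\gamma)(1-\gamma)N_z(\theta)$ itemsets have frequency at least $\theta-\varepsilon$ in both datasets, and hence in their average. So

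$$N_{\bar z}(\theta-\varepsilon)\ge\tfrac38N_z(\theta),\qquad\text{where }\bar z=(z+z')/2. \tag{6}$$

### 5.1 A family that is hard at every threshold

Let $h$ be large, $w\le1/3$, $0<\rho\le1/12$ and $u=w/(8h)$. There are $23h$ items:

$$c_1,\dots,c_{20h};\qquad c'_1,\dots,c'_h;\qquad a_1^+,a_1^-,\dots,a_h^+,a_h^- .$$

The dataset $\mathcal D_z$ has the following transactions:

- for each $j\le20h$, all items except $c_j,\dots,c_{20h}$, with mass $u$;
- for each $j\le h$, all items except $c'_j$, with mass $u2^{-j}$;
- for each $i\le h$ and each sign, all items except $a_i^\pm$, with mass $u(1\pm\rho z_i)$;
- the full transaction, with the mass that brings the total so far to $24hu=3w$;
- the empty transaction, with mass $1-3w$.

The third group carries the unknown signs. Transactions of this form appear in the VC-dimension lower bound of [12]. The first group makes $N_z$ grow exponentially as the threshold decreases, and the second makes this growth smooth. When $w$ and $\rho$ are rational, so are all the masses.

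Write an itemset as $(Y,X)$, where $X$ consists of its items $a_i^\pm$ and $Y$ of the rest. Define

$$b(Y)=\max(\{0\}\cup\{j:c_j\in Y\})+\sum_{c'_j\in Y}2^{-j},\qquad \ell_z(X)=|X|+\rho\langle z,y\rangle,$$

where $y_i=\mathbf 1[a_i^+\in X]-\mathbf 1[a_i^-\in X]$. Note that $0\le\ell_z(X)\le2h$. A nonempty itemset has frequency $3w-u(b(Y)+\ell_z(X))$.

Fix any $\theta\in[w,2w]$, and put $t=(3w-\theta)/u\in[8h,16h]$ and $\xi=\varepsilon/u$. Then

$$(Y,X)\in\mathsf{FI}_z(\theta)\iff b(Y)+\ell_z(X)\le t,$$

and the same holds for $\theta-\varepsilon$ with $t+\xi$ in place of $t$. We assume that $2^{-h}\le\gamma\le1/4$ and $\xi+\gamma\le4h$.

Let $B(s)=|\{Y:b(Y)\le s\}|$. The values of $b$ are the multiples of $2^{-h}$ in $[0,20h+1)$. A value $x\ge1$ is taken $2^{\lfloor x\rfloor-1}$ times, and a value $x<1$ once. Summing geometric series gives, for $1\le s\le20h$,

$$B(s)\asymp2^{h+s},\qquad B(s+x)-B(s)\asymp(2^x-1)2^{h+s}\quad(2^{-h}\le x\le20h-s). \tag{7}$$

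Define

$$Z(z)=\sum_X2^{-\ell_z(X)}=\prod_{i=1}^h\Big(\frac54+\cosh(\rho z_i\ln2)\Big),\qquad \pi_z(X)=\frac{2^{-\ell_z(X)}}{Z(z)}.$$

Now let $z$ be a sign vector, and put $s_X=t-\ell_z(X)\in[6h,16h]$. By symmetry, $N=N_z(\theta)=\sum_XB(s_X)$ does not depend on $z$. By (7),

$$N\asymp2^{h+t}Z(z),\qquad2^{h+s_X}\asymp N\pi_z(X). \tag{8}$$

An accurate collection has at most $N_z(\theta-\varepsilon)/(1-\gamma)$ members. Applying (7) with $x=\xi+\gamma$, and then (8), shows that it satisfies

$$|\mathcal C|-N\lesssim(2^{\xi+\gamma}-1)N. \tag{9}$$

Finally, under $\pi_z$ the variables $-z_iy_i\in\{-1,0,1\}$ are independent. Each takes the values $\pm1$ with probabilities $2^{-1\pm\rho}/(\frac54+\cosh(\rho\ln2))$. Therefore

$$\pi_z(y_i\ne0)\ge4/9,\qquad0\le\mathbb E[-z_iy_i]\le\rho/3. \tag{10}$$

### 5.2 One collection cannot serve many datasets

Let $\Lambda=\ln(2+\xi/\gamma)$.

LEMMA 5. *Let $\gamma$ be smaller than a suitable absolute constant. If one collection is $(\varepsilon,\gamma)$-accurate at $\theta$ for more than $H$ sign vectors, then*

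$$\rho^2h\lesssim\frac{(\xi+\gamma)^2}{\xi+\Lambda}.$$

PROOF. Two of these vectors, $z$ and $z'$, differ in at least $h/4$ coordinates. We derive two constraints.

*Few itemsets are tolerated by both datasets.* The midpoint $\bar z$ has at least $h/4$ zero coordinates. The product formula gives

$$Z(\bar z)/Z(z)\le\big(1+\tfrac29(\rho\ln2)^2\big)^{-h/4}\le e^{-\rho^2h/40}.$$

By (7) and (8), $N_{\bar z}(\theta-\varepsilon)\lesssim N2^\xi e^{-\rho^2h/40}$. Comparing with (6) yields

$$\rho^2h\lesssim\xi+1. \tag{11}$$

*Many itemsets are frequent in one dataset and not tolerated by the other.* Let $\mathcal E=\mathsf{FI}_z(\theta)\setminus\mathsf{FI}_{z'}(\theta-\varepsilon)$. Every member of $\mathcal E$ is an error of the collection $\mathcal C$ for $z$ or for $z'$. So, by (9),

$$|\mathcal E|\le\gamma N+\gamma|\mathcal C|\lesssim\gamma2^\xi N.$$

Let $\kappa\in[2^{-h},1]$ and $v=(\xi+\kappa)/(2\rho)$. We have $\ell_{z'}(X)-\ell_z(X)=2\rho T$, where $T=\sum_{i:z_i\ne z'_i}(-z_iy_i)$. If $T\ge v$ and $s_X-\kappa<b(Y)\le s_X$, then $(Y,X)\in\mathcal E$. By (7) and (8),

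$$|\mathcal E|\gtrsim\kappa N\,\pi_z(T\ge v).$$

By (10), and since $h$ is large, $T$ has at least $h/10$ nonzero terms with probability at least $1/2$. Given their positions, these terms are independent and each is $+1$ with probability at least $1/2$. The standard lower bound on binomial tails states that a sum of $M$ independent fair signs is at least $v$ with probability at least $c_0e^{-C_0v^2/M}$, for $0\le v\le M$ and absolute constants $c_0,C_0>0$.

Combining these estimates, there is an absolute constant $C_1\ge1$ such that

$$v>h/10\qquad\text{or}\qquad\ln(\kappa/\gamma)\le\xi+C_1(1+v^2/h). \tag{12}$$

*Conclusion.* Let $\Gamma=e^{4C_1}$ and assume that $\gamma\le1/\Gamma$. Choose $\kappa=\min\{1,\xi+\Gamma\gamma\}$ and put $\lambda=\ln(\kappa/\gamma)$. Then $4C_1\le\lambda\le h$ and $\xi+\kappa\lesssim\xi+\gamma$.

We also have $\Lambda\le\lambda+\xi$. If $\kappa<1$, this holds because $\lambda=\ln(\Gamma+\xi/\gamma)\ge\Lambda$. If $\kappa=1$, it holds because $\Lambda=\lambda+\ln(2\gamma+\xi)$.

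If $\xi>\lambda/4$, then $\xi\ge1$ and $\xi+\Lambda\le6\xi$, so (11) proves the claim. If $\xi\le\lambda/4$, both alternatives in (12) give $v^2/h\gtrsim\lambda$. This says that $\rho^2h\lesssim(\xi+\kappa)^2/\lambda$, and the claim follows from $\xi+\Lambda\le2\lambda$. □

Completeness is a much stronger constraint, because the output must contain the *union* of the FIs of all the datasets it serves.

LEMMA 6. *If one collection is complete and $(\varepsilon,\gamma)$-accurate at $\theta$ for more than $H$ sign vectors, then $\rho h\lesssim\xi+\gamma$.*

PROOF. We may assume that $\rho h/36\ge2^{-h}$, as otherwise $\rho h\le36\gamma$. Let $\mathcal Z$ be the set of these vectors. Since $|\mathcal Z|>H$, Sauer's lemma [16] gives a set $K$ of at least $h/4$ coordinates on which $\mathcal Z$ realizes all sign patterns.

Fix $z\in\mathcal Z$. For each $X$, choose $z^X\in\mathcal Z$, depending only on $(y_i)_{i\in K}$, such that $z_i^Xy_i=-|y_i|$ for all $i\in K$. Put $G(X)=\langle z-z^X,y\rangle$.

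Under $\pi_z$, the vector $z^X$ is independent of the $y_i$ with $i\notin K$. So (10) gives

$$\mathbb E\,G\ge\tfrac49|K|-\tfrac23\rho h\ge h/18.$$

As $G\le2h$, it follows that $\pi_z(G\ge h/36)\ge1/72$.

Completeness for $z$ puts $(Y,X)$ in the collection $\mathcal C$ whenever $b(Y)\le s_X$. Completeness for $z^X$ does so whenever $b(Y)\le s_X+\rho G(X)$. By (7) and (8),

$$|\mathcal C|-N\gtrsim(2^{\rho h/36}-1)N .$$

Compare this with (9). Since $2^{Mx}-1\ge M(2^x-1)$ for $M\ge1$ and $x\ge0$, we conclude that $\rho h\lesssim\xi+\gamma$. □

### 5.3 The optimal sample sizes

THEOREM 3. *There are absolute constants $c,c'>0$ with the following property. Let $d\ge1/c$, $e^{-d}\le w\le1/3$, $0\le\varepsilon\le cw$ and $2^{-cd}\le\gamma\le c$. Put*

$$\bar\eta=\varepsilon+\frac{\gamma w}d,\qquad n_{\rm acc}=\frac d{\bar\eta}+\frac w{\bar\eta^2}\ln\Big(2+\frac{d\varepsilon}{\gamma w}\Big),\qquad n_{\rm com}=\frac{wd}{\bar\eta^2}.$$

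1. *Fix $\alpha,\delta\in(0,1)$. For every dataset whose transactions have at most $d$ items, and every $\theta\in[w,2w]$ outside a dataset-dependent set of measure at most $\alpha w$, mining $O_{\alpha,\delta}(n_{\rm acc})$ random transactions gives an $(\varepsilon,\gamma)$-accurate collection with probability at least $1-\delta$.*
2. *There is a finite family of datasets on at most $d$ items such that the following holds at every $\theta\in[w,2w]$. Any algorithm, static or progressive, run on a uniformly random member of the family, returns an $(\varepsilon,\gamma)$-accurate collection within $c'n_{\rm acc}$ draws with probability at most $1/4$.*

*If the collection must also be complete, both statements hold with $n_{\rm com}$ in place of $n_{\rm acc}$.*

PROOF. For the upper bounds, combine Lemma 2 with Thm. 1. We have $L\asymp d$. For fixed $\alpha$, the quantity $\beta$ is of order $d/w$ and $\eta$ is of order $\bar\eta$. The last term of (5) is $O_\delta(d/w)$, which is $O_\delta(d/\bar\eta)$. The two sample sizes in Thm. 1 are therefore $O_{\alpha,\delta}(n_{\rm acc})$ and $O_{\alpha,\delta}(n_{\rm com})$.

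For the lower bounds, take $h=\lfloor d/23\rfloor$, so that $\bar\eta\asymp w(\xi+\gamma)/h$. For a large absolute constant $C$, choose

$$\rho^2=\frac{C(\xi+\gamma)^2}{h(\xi+\Lambda)}\qquad\text{or, in the complete case,}\qquad\rho=\frac{C(\xi+\gamma)}h .$$

Neither choice depends on $\theta$. We have $\Lambda\ge\gamma$ and $(\xi+\gamma)/h\le9c$. So for small $c$ both choices satisfy $\rho\le1/12$, and the other assumptions of Sects. 5.1 and 5.2 hold.

By Lemma 5 or Lemma 6, each collection is acceptable for at most $H$ sign vectors. Also $\chi^2(\mathcal D_z\|\mathcal D_0)=2hu\rho^2=w\rho^2/4$. Lemma 4 therefore applies with $h/(16w\rho^2)$ draws.

In the first case this number is of order $w(\xi+\Lambda)/\bar\eta^2\asymp w(\xi+\gamma+\Lambda)/\bar\eta^2\asymp n_{\rm acc}$. In the second it is of order $wh/\bar\eta^2\asymp n_{\rm com}$. □

By averaging over thresholds, the second statement shows that no algorithm with $c'n_{\rm acc}$ draws can succeed with probability $3/4$ on even half of the thresholds of every dataset.

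### 5.4 Exceptional thresholds

THEOREM 4. *Let $\gamma\le1/4$, $0<\varepsilon\le1/9$ and $\theta=(1+9\varepsilon)/2$, and let $d$ be large. There is a finite family of datasets on at most $d$ items such that, on a uniformly random member, any algorithm needs $\Omega(\sqrt d/\varepsilon^2)$ draws to return an $(\varepsilon,\gamma)$-accurate collection at $\theta$ with probability greater than $1/4$.*

PROOF. Let $h=\lfloor\sqrt d/3\rfloor$ and $\rho=9\varepsilon$. Take $2h$ disjoint blocks of $2h+4$ items each, and name the blocks $a_i^\pm$. The transaction containing everything except block $a_i^\pm$ has mass $(1\pm\rho z_i)/(2h)$.

An itemset that meets exactly the blocks in a set $X$ has frequency $1-\ell_z(X)/(2h)$. There are $M^{|X|}$ such itemsets, where $M=2^{2h+4}-1$.

For a sign vector $z$, choosing the lighter block of each pair gives frequency exactly $\theta$. Hence $N_z(\theta)\ge M^h$.

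Suppose that $z$ and $z'$ differ in at least $h/4$ coordinates. Under $\bar z$, an itemset that meets at least $h$ blocks has frequency at most $1/2+3\rho/8<\theta-\varepsilon$. Therefore $N_{\bar z}(\theta-\varepsilon)\le4^hM^{h-1}\le M^h/15$. By (6), no collection is accurate for both $z$ and $z'$, so each is accurate for at most $H$ sign vectors. Lemma 4, with $\chi=\rho^2$, completes the proof. □

For fixed $\gamma$ and $\varepsilon=o(1/\sqrt d)$, this exceeds the $O(d/\varepsilon)$ transactions that suffice at typical thresholds.

## 6. CONCLUSIONS

In the parameter range of Thm. 3, we have determined the sample size needed to mine FIs with given precision and recall at typical thresholds, both with and without perfect recall. For a fixed error fraction, the quadratic dependence on $1/\varepsilon$ at these thresholds is the price of never missing an itemset. It disappears once a small fraction of the FIs may be missed. An audit on a second sample certifies the resulting accuracy with no assumption on the threshold.

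Two questions remain open. At the worst threshold, for fixed $\gamma$ and constant $\theta$, the lower bounds are $\sqrt d/\varepsilon^2$ and $n_{\rm acc}$, while the upper bound is of order $d/\varepsilon^2$. We do not know the true order. We also do not know whether precision can be certified at every threshold, with sample sizes like those of Corollary 1, without mining the samples.
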